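# False Certificates from Local Data in Diffusively Coupled Lyapunov and Riccati Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that hold one sample each of an unknown linear system can approximate a Lyapunov or Riccati solution by running diffusively coupled matrix flows. The available guarantees presuppose that the plant is stable or stabilizable. We determine what convergence of these flows proves when this is not known, for noiseless data, minimum-norm splitting, and no integral action. For the Lyapunov flow, convergence proves stability in dimension at most two. In higher dimensions, some choice of data, graph and gain produces convergence if and only if the state matrix $A$ is invertible and has negative trace. On complete graphs the condition becomes $\operatorname{tr}A<0$ and $\det(-A)>0$. For the Riccati flow with input matrix $B\neq0$ and almost all data, convergence is equivalent to $\operatorname{rank}[A\ B]=n$, on every connected graph and at every gain. Under this rank condition the agents obtain positive definite matrices, whose relative disagreement vanishes as the gain grows, even if no stabilizing controller exists. When an uncontrollable mode grows exponentially, these matrices are quadratic in the gain to leading order, and we compute the coefficient for almost all data.

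## 1 Introduction

A stability certificate is useful because an unstable system cannot have one. When the certificate is computed only approximately, by agents who each see a fragment of the data, this property has to be proved again.

Malladi and Monshizadeh [1] recently showed how to compute certificates when every agent owns a single sample. The state matrix is split into rank-one shares, and each agent integrates a Lyapunov or Riccati equation for its share, coupled diffusively to its neighbors. If the plant is stable, respectively stabilizable, a large coupling gain brings all agents close to the true solution. Adding integral action makes the limit exact.

*Motivation and Challenges.* The agents do not know the plant, so they do not know whether these hypotheses hold. They can observe that their matrices converge, are positive definite, and nearly agree. We ask what such an observation says about the plant. High-gain analysis does not settle this, since it starts from a stable averaged system and its threshold depends on the data. General counterexamples for switched systems do not settle it either, since the shares have rank at most one and are tied together by the Gram matrix of the samples.

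*Related work.* The analysis in [1] rests on blended dynamics [2,3], which transfers stability from the averaged system to the network. Our question concerns the opposite implication. Other network flows for matrix equations are surveyed in [4], and the conservatism of sound certificates under limited information is studied in [5].

We use that the flows of [1] are the coupled Lyapunov and Riccati equations of a Markov jump linear system [6,7]. A random-walk reading of networked Riccati recursions appears earlier in [8]. Randomly switched systems are known to behave differently from their averages [9,10]. The closest predecessor of our trace condition is the theorem of Arnold, Crauel and Wihstutz [11], by which zero-mean parameter noise can stabilize a linear system almost surely exactly when its trace is negative. There the noise is freely designed. Here it must come from samples and a reversible walk, stability is in mean square, and the answer also involves the dimension, the determinant and the graph.

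*Contributions.* We consider the flows of [1] without integral action, with the minimum-norm shares computed there.

First, we characterize the plants for which the Lyapunov flow can converge, both on arbitrary and on complete graphs (Theorem 1). We also exhibit unstable plants for which it converges on every connected graph with at least $n$ agents, at every large gain, for suitable gain-dependent data (Theorem 2).

Second, for $B\ne0$ and almost all data, we give a necessary and sufficient condition for convergence of the Riccati flow. It involves neither the gain nor the graph, and it is strictly weaker than stabilizability (Theorem 3).

Third, for almost all data, we find the leading term of the resulting false certificate when an uncontrollable eigenvalue has positive real part (Theorem 4).

Section 3 states the problems and Section 4 collects convergence criteria. Sections 5 and 6 treat the two flows. Section 7 gives exact examples and Section 8 concludes. Technical proofs are in the appendices.

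## 2 Notations and preliminaries

The agents $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, form a connected, undirected, unweighted graph with neighbor sets $\mathcal N_i$ and Laplacian $L$. The pseudoinverse of $L$ is $L^\dagger$. For a tuple $V=(V_i)_{i\in\mathcal I}$ we write $\bar V$ for its average and $(LV)_i=\sum_jL_{ij}V_j$. Thus $(LL^\dagger V)_i=V_i-\bar V$, and $L^\dagger V$ has average zero. Inequalities between tuples of symmetric matrices hold componentwise in the semidefinite order. We set $\mathcal L_C(V)=C^TV+VC$ and denote unit vectors by $e_k$.

A matrix $C$ is *semistable* if $e^{tC}$ has a limit $C^\infty$ as $t\to\infty$. A rank-one matrix with negative trace is semistable, with $C^\infty=I-C/\operatorname{tr}C$. For semistable $C$ and $\nu>0$, define
$$\mathcal T_{C,\nu}(V)=\int_0^\infty\nu e^{-\nu t}e^{tC^T}Ve^{tC}\,dt .$$
This map preserves positive definiteness, and
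$$\mathcal L_C(\mathcal T_{C,\nu}(V))=\nu(\mathcal T_{C,\nu}(V)-V),\qquad \lim_{\nu\to0}\mathcal T_{C,\nu}(V)=(C^\infty)^TVC^\infty. \tag{1}$$

We also use Finsler's lemma: if $\Psi\ge0$ and a symmetric matrix $\Phi$ is positive definite on $\ker\Psi$, then $\mu\Psi+\Phi>0$ for large $\mu$.

## 3 Problem statement

Consider $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, where $B$ is known. Agent $i$ holds one noiseless sample of state, input and derivative, and hence knows a pair $(x_i,Ax_i)$. The samples may come from different experiments. Throughout, the data matrix $X_0=[x_1\ \cdots\ x_N]$ has rank $n$. The splitting algorithm in [1, Appendix A] selects the minimum-norm solution of $\sum_ix_iy_i^T=I$, which gives
$$G=X_0X_0^T,\qquad y_i=G^{-1}x_i,\qquad A_i=Ax_iy_i^T. \tag{2}$$
Put $F_i=NA_i$, so that $\bar F=A$. Given $Q,R>0$ and $D=BR^{-1}B^T$, the agents run
$$\dot P_i=\mathcal R_i(P):=\mathcal L_{F_i}(P_i)+Q-P_iDP_i-\gamma(LP)_i,\qquad\gamma>0. \tag{3}$$
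This is the Riccati flow of [1, Theorem 3]. For $B=0$ it is the Lyapunov flow of [1, Theorem 1].

We say that the flow *accepts* if its solution from $P(0)=0$ converges. The limit $P^\gamma$ is then positive definite, by Lemma 1 below. We measure its relative disagreement by
$$\Delta=\sum_{\text{edges }\{i,j\}}\operatorname{tr}\big((P_i^\gamma)^{-1}P_j^\gamma+(P_j^\gamma)^{-1}P_i^\gamma-2I\big).$$
Each summand equals $\sum(\mu+\mu^{-1}-2)$ over the eigenvalues $\mu$ of $(P_i^\gamma)^{-1}P_j^\gamma$. A small $\Delta$ therefore means that neighbors agree to a small relative error in every direction.

**Problem 1.** For $B=0$, determine the matrices $A$ for which the flow can accept.

**Problem 2.** For $B\ne0$, determine when the flow accepts, and describe its limit if $(A,B)$ has an exponentially unstable uncontrollable mode.

For Problem 2 we need one condition on the data.

**Assumption 1.** $B^Ty_i\ne0$ for all $i\in\mathcal I$.

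The map $X_0\mapsto G^{-1}X_0$ is a rational involution of the full-rank matrices. Hence, if $B\neq0$, Assumption 1 holds for almost all data.

## 4 Acceptance and random walks

Let $\theta(t)$ be the random walk on the graph with generator $-\gamma L$. Then (3) is the Riccati equation of the jump system
$$\dot\xi=F_{\theta(t)}\xi+Bu \tag{4}$$
with observed mode [6,7]. Acceptance is thus a property of (4), whose average is the plant. The first lemma is standard in that theory; a short proof is given in Appendix A.

**Lemma 1.** *The following are equivalent:*

1. *the flow accepts;*
2. *there is $V\ge0$ with $\mathcal R(V)\le0$;*
3. *an equilibrium $P^\gamma>0$ attracts every $P(0)\ge0$ exponentially.*

*In that case $S\le P^\gamma\le V$ for every such $V$ and every symmetric tuple $S$ with $\mathcal R(S)\ge0$.*

For $B=0$, scaling $V$ shows that acceptance is equivalent to feasibility of
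$$V_i>0,\qquad\mathcal L_{F_i}(V_i)-\gamma(LV)_i<0,\qquad i\in\mathcal I. \tag{5}$$
This condition does not involve $Q$, is open in the data, and is invariant under a common change of coordinates in the plant and the samples.

**Lemma 2.** *If the flow accepts, then $\operatorname{rank}[A\ B]=n$ and*
$$\gamma\Delta+2N\operatorname{tr}A+\sum_i\operatorname{tr}\big((P_i^\gamma)^{-1}Q\big)=\sum_i\operatorname{tr}(DP_i^\gamma). \tag{6}$$

**Proof.** If $w^T[A\ B]=0$, the constant tuple $S_i=s\,ww^T$ has $\mathcal R_i(S)=Q$. Then $s\,ww^T\le P_i^\gamma$ for all $s$, so $w=0$. To obtain (6), multiply $\mathcal R_i(P^\gamma)=0$ by $(P_i^\gamma)^{-1}$, take traces and sum over $i$. ∎

**Lemma 3.** *Let $F_1,\dots,F_N$ be any semistable matrices, and define*
$$\mathcal K(V)_i=(F_i^\infty)^T\Big(\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}V_j\Big)F_i^\infty ,$$
*where $i$ may be counted as its own neighbor. If $\mathcal K$ has spectral radius less than one, then (5) is feasible for all sufficiently small $\gamma$.*

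**Proof.** Self-loops do not change $L$. Define $\mathcal K_\gamma(V)_i$ by applying $\mathcal T_{F_i,\gamma|\mathcal N_i|}$ to the same neighbor average. By (1), $\mathcal K_\gamma\to\mathcal K$ as $\gamma\to0$. For small $\gamma$, the series $V=\sum_{k\ge1}\mathcal K_\gamma^k(I,\dots,I)$ therefore converges to a positive definite solution of $V=\mathcal K_\gamma(V+I)$. By (1), the second expression in (5) equals $-\gamma|\mathcal N_i|I$. ∎

## 5 What the Lyapunov flow certifies

The next result solves Problem 1.

**Theorem 1.** *Let $B=0$.*

*(a) If $n\le2$ and the flow accepts, then $A$ is Hurwitz.*

*(b) If $n\ge3$, the flow accepts for some data, graph and gain if and only if*
$$\operatorname{tr}A<0\quad\text{and}\quad\det A\ne0 .$$
*In that case, for every sufficiently large $\gamma$, there are a path graph with $O(\sqrt\gamma)$ agents and a nonempty open set of data on which it accepts with $\Delta=O(\gamma^{-1/2})$.*

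*(c) The flow accepts for some data and gain on some complete graph if and only if $\operatorname{tr}A<0$ and $\det(-A)>0$.*

Two lemmas prepare the proof. The first supplies a few modes that contract when the walk alternates between them.

**Lemma 4.** *Let $\operatorname{tr}A<0$. In each of the following cases, $A$ is similar to a product $TH$ with $H>0$ and the stated property.*

*(a) If $\det(-A)>0$: $T$ is upper triangular with negative diagonal.*

*(b) If $\det(-A)<0$ and $n\ge3$: there are $H_1,H_2\ge0$ such that $TH_1$ and $TH_2$ are semistable and $(TH_2)^\infty(TH_1)^\infty=0$.*

**Proof.** See Appendix B. ∎

This factorization describes shares. If $A=TH$ and $H=\sum_iu_iu_i^T$, then the samples $x_i=H^{-1}u_i$ have $G=H^{-1}$, and (2) gives
$$A_i=Tu_iu_i^T. \tag{7}$$
We will choose the $u_i$ using the following fact, a simple form of the decomposition in [12]:
$$H'>0,\ \operatorname{tr}(TH')<0\ \Longrightarrow\ H'=\sum_{k=1}^{2^n}u_ku_k^T\ \text{ with all }u_k^TTu_k<0. \tag{8}$$
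To see this, write $H'=ZZ^T$ with $Z^T(T+T^T)Z$ diagonal, and take the vectors $2^{-n/2}Z\epsilon$, $\epsilon\in\{\pm1\}^n$. Each has $u^TTu=2^{-n}\operatorname{tr}(TH')$.

The second lemma assembles modes along a weighted path. Call a list $(C_1,\dots,C_K)$ *admissible* if there are weights $w_1,\dots,w_{K-1}>0$ and matrices $V_k>0$ such that, with $w_0=w_K=0$,
$$\mathcal L_{C_k}(V_k)+w_{k-1}(V_{k-1}-V_k)+w_k(V_{k+1}-V_k)<0\quad\text{for all }k. \tag{9}$$

**Lemma 5.** *Admissibility is preserved by multiplying a list by a positive scalar, concatenating two admissible lists, appending a semistable matrix, and replacing an entry $C'+C''$ by two consecutive entries $C',C''$.*

**Proof.** For the first operation, scale the weights. For the second, join the lists by a small weight.

To append $C$, take $w_K=\nu$ and $V_{K+1}=\mathcal T_{C,\nu}(V_K+I)$. By (1), the new left-hand side is $-\nu I$. Since $V_{K+1}$ stays bounded as $\nu\to0$, the $K$th inequality persists for small $\nu$.

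To split the $k$th entry, assign $V_k$ to $C'$ and $V_k+Z/w$ to $C''$, and join them by the weight $w$. Choose the symmetric matrix $Z$ so that the left-hand side at $C'$, namely $\mathcal L_{C'}(V_k)+w_{k-1}(V_{k-1}-V_k)+Z$, is half the old one. As $w\to\infty$, the left-hand side at $C''$ tends to the other half, and all others tend to their old values. ∎

**Proof of Theorem 1.** By Lemma 2 with $D=0$, acceptance implies
$$\det A\ne0,\qquad\operatorname{tr}A<0,\qquad\Delta\le2N|\operatorname{tr}A|/\gamma. \tag{10}$$

*Part (a).* In view of (10), we only need to exclude $n=2$ with $\det A<0$. Let $C=(AG)^{-1}$. Since $F_i=NAGy_iy_i^T$, every trajectory of (4) satisfies
$$\xi^TC\dot\xi=N(y_{\theta}^T\xi)^2\ge0 .$$
The symmetric part of $C$ has determinant at most $\det C<0$, so there is a basis of two vectors $v$ with $v^TCv=0$. In this basis, $\xi^TC\dot\xi=\alpha\xi_1\dot\xi_2+\beta\xi_2\dot\xi_1$ with $\alpha\beta>0$. Reversing one basis vector if necessary gives $\alpha,\beta>0$.

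It follows that $\xi_1^\beta\xi_2^\alpha$ is nondecreasing in the open positive quadrant. A trajectory starting at $(1,1)$ thus remains in $\{\xi_1,\xi_2>0,\ \xi_1^\beta\xi_2^\alpha\ge1\}$, whatever the switching. On the other hand, (5) and Dynkin's formula give $\mathbb E[\xi^TV_\theta\xi]\to0$. This is a contradiction.

*Part (b).* Necessity is contained in (10). For sufficiency, assume $A=TH$ as in Lemma 4. If $\det(-A)>0$, the list $(T)$ is admissible because $T$ is Hurwitz. Otherwise $(TH_1,TH_2)$ is admissible by Lemma 3 on two vertices, where $\mathcal K^3=0$. In both cases we have an admissible list with sum $TH_*$, where $H_*\ge0$.

Choose $\delta>0$ so small that (8) applies to $H'=H-2^n\delta H_*$. Take $2^n$ copies of the list, multiply each by $\delta$, and append the semistable matrix $Tu_ku_k^T$ to the $k$th copy. Concatenate the copies, and split every entry into terms of the form $Tuu^T$. The resulting list is admissible by Lemma 5. Its vectors $u$ satisfy $\sum uu^T=H$, so by (7) it is the list of shares of a data set.

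It remains to remove the weights. Put $\sigma=\sum_kw_k^{-1}$ and replace the $k$th edge by a path with $\ell_k=\lceil w_k^{-1}\sqrt{\gamma/\sigma}\,\rceil$ edges. Give zero samples to the inserted agents, which leaves the other shares $A_i$ unchanged. As $\gamma\to\infty$,
$$N\sim\sqrt{\sigma\gamma},\qquad \gamma/(N\ell_k)\to w_k .$$
Interpolate the $V_k$ linearly along the inserted paths. At an original agent, (5) divided by $N$ is (9) with weights $\gamma/(N\ell_k)$, so it holds for large $\gamma$. At an inserted agent, the left-hand side is zero. Number the agents along the path and subtract $\eta i^2I$ from $V_i$. For small $\eta>0$, all inequalities are now strict. They persist on an open set of data, and (10) gives the bound on $\Delta$.

*Part (c), necessity.* Let $\mathcal M=\operatorname{blkdiag}(F_i)-\gamma L\otimes I$. Along $\dot m=\mathcal Mm$, the derivative of $\sum_im_i^TV_im_i$ is
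$$\sum_im_i^T\big(\mathcal L_{F_i}(V_i)-\gamma(LV)_i\big)m_i-\gamma\sum_i\sum_{j\in\mathcal N_i}(m_i-m_j)^TV_i(m_i-m_j).$$
Hence (5) makes $\mathcal M$ Hurwitz, and $\det(-\mathcal M)>0$.

On the complete graph, $\gamma(LV)_i=\nu(V_i-\bar V)$ with $\nu=\gamma N$. Thus $\mathcal L_{F_i}(V_i)<\nu V_i$, and the eigenvalue $\tau_i=\operatorname{tr}F_i$ of $F_i$ is less than $\nu/2$. Since $F_i^2=\tau_iF_i$, we have $\nu(\nu I-F_i)^{-1}=I+F_i/(\nu-\tau_i)$. The matrix determinant lemma now yields
$$\begin{aligned}\det(-\mathcal M)&=\det\Big(I-\frac\nu N\sum_i(\nu I-F_i)^{-1}\Big)\prod_i\det(\nu I-F_i)\\&=\frac{\det(-A)}{\det G}\,\det\Big(\sum_i\frac{x_ix_i^T}{\nu-\tau_i}\Big)\prod_i\nu^{n-1}(\nu-\tau_i).\end{aligned}$$
All factors other than $\det(-A)$ are positive, so $\det(-A)>0$.

*Part (c), sufficiency.* Let $A=TH$ as in Lemma 4(a), and apply (8) to $H-\delta I$ with small $\delta>0$. Add $\ell$ copies of each vector $\sqrt{\delta/\ell}\,e_k$. By (7), this defines $N=2^n+n\ell$ semistable shares.

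On the complete graph with self-loops, $\mathcal K$ has the same nonzero eigenvalues as $\frac1N\sum_iF_i^\infty\otimes F_i^\infty$. As $\ell\to\infty$, this matrix tends to
$$\frac1n\sum_{k=1}^n\Theta_k\otimes\Theta_k,\qquad\Theta_k=I-Te_ke_k^T/T_{kk}.$$
Each $\Theta_k$ is upper triangular, with a zero in diagonal position $k$ and ones in the other diagonal positions. The limit therefore has spectral radius $1-1/n$, and Lemma 3 applies for large $\ell$. ∎

The paths in Theorem 1(b) lengthen with the gain. The next result shows that poor connectivity is not needed: on a fixed graph, one fast stable mode can hide unstable ones. Recall that a matrix is *cyclic* if it is similar to a companion matrix.

**Theorem 2.** *Let $B=0$, $n\ge3$, and let $q$ be any monic real polynomial of degree $n-1$ with $q(0)>0$. For all sufficiently large $a$, every cyclic $A$ with characteristic polynomial $(s+a)q(s)$ has the following property. On every connected graph with $N\ge n$ agents, and for every sufficiently large $\gamma$, the flow accepts on a nonempty open set of data, with $\Delta=O(1/\gamma)$.*

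**Proof.** We first construct a rank-one noise that stabilizes $A$, and then produce it from two nearly equal samples.

Fix a monic Hurwitz polynomial $\hat q$ of degree $n-1$ with $\hat q(0)=\frac32q(0)$. Choose $b$ such that $(A,b)$ is controllable, and put $r=Ab$. As $A$ is invertible, $(A,r)$ is controllable too. Choose $c$ so that $A_c=A+rc^T$ has characteristic polynomial $(s+2a/3)\hat q(s)$. Then $\det A=\det A_c=(1+c^Tb)\det A$, so $c^Tb=0$. Comparing traces gives $\kappa:=c^Tr=a/3+O(1)$ as $a\to\infty$.

The function $g(s)=c^T(sI-A_c)^{-1}r$ satisfies $1+g=\det(sI-A)/\det(sI-A_c)$. Hence
$$g(s)=\frac{a/3}{s+2a/3}+\frac{s+a}{s+2a/3}\Big(\frac{q(s)}{\hat q(s)}-1\Big),$$
and its $H_2$ norm obeys $\|g\|_2\le\sqrt{a/12}+\frac32\|q/\hat q-1\|_2$. For large $a$ we therefore have $2\|g\|_2^2<\kappa$.

Let $V>0$ solve $\mathcal L_{A_c}(V)=-cc^T-\eta I$. As $\eta\to0$, $r^TVr\to\|g\|_2^2$. The matrix $E=\kappa^{-1/2}rc^T$ has $E^2=rc^T$, so for small $\eta>0$,
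$$\mathcal L_A(V)+\mathcal L_E^2(V)=\mathcal L_{A_c}(V)+2E^TVE=-\eta I-\Big(1-\frac{2r^TVr}{\kappa}\Big)cc^T<0. \tag{11}$$

Extend $b$ to a basis $b,x_3,\dots,x_n$ of $c^\perp$, and pick $b'$ with $c^Tb'=1$. Use the samples $x_1=b$, $x_2=b+\varepsilon b'$, $x_3,\dots,x_n$, and $x_i=0$ for $i>n$. Then $y_1,\dots,y_n$ is the dual basis of $x_1,\dots,x_n$. In particular $y_2=c/\varepsilon$, while $y_1+y_2$ and the other $y_i$ do not depend on $\varepsilon$. Taking $\varepsilon$ to be a suitable constant multiple of $\gamma^{-1/2}$ gives
$$F_i=F_i^0+\sqrt\gamma\,\phi_iE,$$
where the $F_i^0$ are fixed matrices with average $A$, and $\phi\in\mathbb R^N$ is a multiple of $e_2-e_1$ with $\phi^TL^\dagger\phi=N$.

We now use a perturbed Lyapunov function, in the manner of [13]. Put
$$\Omega_i=\mathcal L_{F_i^0}(V)+\phi_i(L^\dagger\phi)_i\mathcal L_E^2(V),\qquad V_i=V+\frac{(L^\dagger\phi)_i}{\sqrt\gamma}\mathcal L_E(V)+\frac{(L^\dagger\Omega)_i}{\gamma}.$$
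The terms of order $\sqrt\gamma$ in (5) cancel, and $\mathcal L_{F_i}(V_i)-\gamma(LV)_i=\bar\Omega+O(\gamma^{-1/2})$. Since $\bar\Omega$ is the matrix in (11), (5) holds for large $\gamma$. Openness and (10) finish the proof. ∎

**Remark.** In Theorems 1(b) and 2 the accepted data depend on the gain. They form open sets, but we do not claim that they are typical. The next section has no such restriction.

## 6 What the Riccati flow certifies

In (4) the input acts on $y_\theta^T\xi$, and through it on the direction $Ax_\theta$. A controller that observes $\theta$ can use these channels even when they cancel on average. The following result shows that they suffice, except at the eigenvalue zero.

**Theorem 3.** *Let Assumption 1 hold. For every connected graph and every $\gamma>0$, the flow (3) accepts if and only if*
$$\operatorname{rank}[A\ \ B]=n. \tag{12}$$
*In that case, for fixed data and graph, $P^\gamma=O(\gamma^2)$ and $\Delta=O(\gamma^{-1/2})$ as $\gamma\to\infty$.*

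Stabilizability requires $\operatorname{rank}[A-\lambda I\ \ B]=n$ throughout the closed right half-plane. Acceptance tests this only at $\lambda=0$.

**Proof.** Necessity follows from Lemma 2. For sufficiency, we construct the tuple in Lemma 1 by backstepping. Fix any $\gamma_0>0$. All constants below are uniform in $\gamma\ge\gamma_0$.

Let $B_\parallel$ and $B_\perp$ have orthonormal columns spanning $\operatorname{im}B$ and its orthogonal complement. Write $z=B_\perp^T\xi$ and $v=B_\parallel^T\xi$; the terms in $z$ are absent if $\operatorname{rank}B=n$. By (12) and $\operatorname{rank}X_0=n$, the vectors $h_i=NB_\perp^TAx_i$ span the $z$-space. By Assumption 1, there are matrices $K_i$ with $y_i^T(B_\perp+B_\parallel K_i)=-h_i^T$. With $\zeta_i=v-K_iz$, we get
$$B_\perp^TF_i\xi=-h_ih_i^Tz+h_iy_i^TB_\parallel\zeta_i. \tag{13}$$

Consider the equations
$$h_ih_i^TZ_i+Z_ih_ih_i^T+\gamma(LZ)_i=I,\qquad i\in\mathcal I. \tag{14}$$
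The operator on the left is self-adjoint on symmetric tuples, with quadratic form
$$2\sum_i\|Z_ih_i\|^2+\gamma\sum_{\text{edges }\{i,j\}}\operatorname{tr}\big((Z_i-Z_j)^2\big).$$
This form is positive definite and nondecreasing in $\gamma$. Hence (14) has a unique solution, bounded for $\gamma\ge\gamma_0$. It is the limit from zero of (3) with $(F_i,Q,D)$ replaced by $(-h_ih_i^T,I,0)$, so $Z\ge0$ by Appendix A.

Define $V_i\ge0$ by $\xi^TV_i\xi=z^TZ_iz+(\eta/\gamma)\|\zeta_i\|^2$. By (13) and (14), for some $c_0>0$ independent of $\eta>0$,
$$\xi^T\big(\mathcal L_{F_i}(V_i)-\gamma(LV)_i\big)\xi\le-\|z\|^2+c_0\|z\|\|\zeta_i\|+c_0\eta(\|z\|^2+\|\zeta_i\|^2).$$
With $\eta=1/(4c_0)$, the right-hand side is at most $-\frac12\|z\|^2+c_1\|\zeta_i\|^2$. Also $\xi^TQ\xi\le c_2(\|z\|^2+\|\zeta_i\|^2)$. Next, $B^TV_i\xi=(\eta/\gamma)B^TB_\parallel\zeta_i$ and $B^TB_\parallel$ is injective, so $\xi^TV_iDV_i\xi\ge c_3\gamma^{-2}\|\zeta_i\|^2$ with $c_3>0$. For $s=s_0\gamma^2$, these bounds give
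$$\xi^T\mathcal R_i(sV)\xi\le(c_2-s/2)\|z\|^2+\big(c_2+(c_1-c_3s_0)s\big)\|\zeta_i\|^2 .$$
This is nonpositive for a sufficiently large constant $s_0$. By Lemma 1 the flow accepts, and $P^\gamma\le sV=O(\gamma^2)$.

To bound $\Delta$, put $\hat B=BR^{-1/2}$ and sum the equilibrium equations:
$$\sum_iP_i^\gamma\hat B\hat B^TP_i^\gamma=NQ+\sum_i\mathcal L_{F_i}(P_i^\gamma). \tag{15}$$
This gives the first estimate below. Multiplying (15) by $\hat B^T$ on the left and $\hat B$ on the right then gives the second:
$$P_i^\gamma\hat B=O(\gamma),\qquad\hat B^TP_i^\gamma\hat B=O(\gamma^{1/2}). \tag{16}$$
Now (6) yields $\gamma\Delta=O(\gamma^{1/2})$. ∎

We next identify the false certificate. Let $\mathcal V$ be the sum of the controllable subspace of $(A,B)$ and the spectral subspace of $A$ for the closed left half-plane. Suppose $\mathcal V\ne\mathbb R^n$, which means that some uncontrollable eigenvalue has positive real part. Choose $W$ of full row rank with $\ker W=\mathcal V$. Then $WB=0$ and $WA=\Lambda W$, where $-\Lambda$ is Hurwitz. Define
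$$J_i=(L^\dagger F)_i,\qquad\Gamma_i=J_iDJ_i^T .$$

**Theorem 4.** *Let Assumption 1 and (12) hold. Suppose that $\mathcal V\neq\mathbb R^n$ and that no sample lies in $\mathcal V$. Then*
$$\Lambda\Sigma+\Sigma\Lambda^T=W\bar\Gamma W^T \tag{17}$$
*has a positive definite solution $\Sigma$, and for every agent*
$$\lim_{\gamma\to\infty}\gamma^{-2}P_i^\gamma=\Pi^*:=W^T\Sigma^{-1}W .$$

To leading order, the agents thus compute the minimum energy needed to stabilize the uncontrollable modes with the input matrix $\gamma^{-1}\bar\Gamma^{1/2}$. The plant has no such input. It is created by the splitting and the graph.

**Lemma 6.** *Let Assumption 1 and (12) hold. If $W'$ has full row rank, $W'B=0$ and $W'A=\Lambda'W'$, then $W'\bar\Gamma W'^T>0$.*

**Proof.** Let $w^T$ lie in the row space of $W'$, with $w^T\bar\Gamma w=0$. Then $w^TJ_iB=0$ for all $i$. Applying $L$ gives $w^TF_iB=w^TAB=0$, that is, $(w^TAx_i)\,y_i^TB=0$. By Assumption 1, $w^TAx_i=0$ for all $i$. Thus $w^T[A\ B]=0$, and $w=0$. ∎

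**Proof of Theorem 4.** Lemma 6 gives $\Sigma>0$, and (17) gives $\mathcal L_A(\Pi^*)=\Pi^*\bar\Gamma\Pi^*$.

*Lower bound.* Fix $\alpha\in(0,1)$ and put $\Pi=\alpha\Pi^*$. The matrix
$$\Psi:=\mathcal L_A(\Pi)-\Pi\bar\Gamma\Pi=\alpha(1-\alpha)\Pi^*\bar\Gamma\Pi^*$$
is positive semidefinite with kernel $\mathcal V$. Define
$$S_i'=\mathcal L_{J_i}(\Pi)-\Pi(L^\dagger\Gamma)_i\Pi,\qquad\Omega_i=\mathcal L_{F_i}(S_i'),\qquad S''=L^\dagger\Omega,$$
and let $S_i=\gamma^2\Pi+\gamma S_i'+S_i''$. Since $\Pi B=0$, we have $S_iB=\gamma\Pi J_iB+S_i''B$. Expanding (3) in powers of $\gamma$ gives
$$\mathcal R_i(S)=\gamma^2\Psi+\gamma\Phi_i+O(1),\qquad\Phi_i=\bar\Omega-\Pi J_iDS_i''-S_i''DJ_i^T\Pi .$$
For $\xi\in\mathcal V$ we have $\Pi\xi=0$ and $S_i'\xi=\Pi J_i\xi$, so
$$\xi^T\Phi_i\xi=\frac2N\sum_{j,k}L^\dagger_{jk}(F_j\xi)^T\Pi(F_k\xi)\ge0 .$$
If this vanishes, all vectors $WF_j\xi$ equal their average $WA\xi=0$. But $WF_j\xi=N(y_j^T\xi)\Lambda Wx_j$ and $\Lambda Wx_j\ne0$. Hence $y_j^T\xi=0$ for all $j$, and $\xi=0$.

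By Finsler's lemma, there is $\mu$ with $\mu\Psi+\Phi_i>0$ for all $i$. For large $\gamma$, therefore, $\mathcal R_i(S)\ge\gamma(\mu\Psi+\Phi_i)+O(1)>0$, and Lemma 1 gives $P^\gamma\ge S$. Letting $\alpha\to1$ shows that every limit point of $\gamma^{-2}P_i^\gamma$ is at least $\Pi^*$.

*Upper bound.* By Theorem 3 and (16), every sequence of gains tending to infinity has a subsequence along which $\gamma^{-2}P_i^\gamma$ and $\gamma^{-1}P_i^\gamma\hat B$ converge for all $i$. Dividing $\mathcal R_i(P^\gamma)=0$ by $\gamma^3$ shows that the first limit does not depend on $i$. Denote the limits by $\Pi$ and $U_i$. By (16), $\Pi B=0$.

Multiply $\mathcal R_i(P^\gamma)=0$ by $\gamma^{-2}\hat B$ on the right. By (16), the limit is $(LU)_i=\Pi F_i\hat B$, so $U_i=\bar U+\Pi J_i\hat B$. Dividing (15) by $N\gamma^2$ and using $\bar J=0$ gives
$$\mathcal L_A(\Pi)=\bar U\bar U^T+\Pi\bar\Gamma\Pi\ge\Pi\bar\Gamma\Pi\ge0. \tag{18}$$
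If $\Pi\xi=0$, then $\xi^T\mathcal L_A(\Pi)\xi=0$, and so $0=\mathcal L_A(\Pi)\xi=\Pi A\xi$. Thus $\ker\Pi$ is $A$-invariant. It contains $\operatorname{im}B$, and hence the controllable subspace.

Write $\Pi=W'^T\Sigma'^{-1}W'$, with $W'$ of full row rank, $\Sigma'>0$ and $W'A=\Lambda'W'$. By (18) and Lemma 6,
$$\Lambda'\Sigma'+\Sigma'\Lambda'^T\ge W'\bar\Gamma W'^T>0 .$$
So $-\Lambda'$ is Hurwitz, which forces $\mathcal V\subseteq\ker\Pi$. The lower bound gives the reverse inclusion, and we may take $W'=W$. Subtracting (17) then yields $\Sigma'\ge\Sigma$, that is, $\Pi\le\Pi^*$. ∎

**Remark.** These results are consistent with the theorems of [1], which assume stability or stabilizability. They do not carry over to the PI-augmented flows of [1]. At an equilibrium of those flows all $P_i$ coincide and solve the exact equation, so a positive definite equilibrium is a valid certificate. Integral action, introduced there for accuracy, therefore also makes the certificate valid.

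## 7 Case studies

### 7.1 Lyapunov flow: three agents with orthonormal samples

Take the path $1-2-3$, the samples $x_i=e_i$, and
$$A=\begin{bmatrix}-1&0&-8\\1&-1&0\\-1&1&-1\end{bmatrix},\qquad\det(sI-A)=(s-1)(s^2+4s-1).$$
The plant has two positive eigenvalues. The shares are semistable, with limits $\Theta_i=I+Ae_ie_i^T$. On $\operatorname{im}\Theta_2=\operatorname{span}(e_1,e_3)$, the products $\Theta_2\Theta_1$ and $\Theta_2\Theta_3$ act as
$$M_1=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad M_3=\begin{bmatrix}1&-8\\0&0\end{bmatrix}.$$
The nonzero eigenvalues of $\mathcal K^2$ are those of $\frac12(M_1\otimes M_1+M_3\otimes M_3)$, and they all equal $\frac12$. By Lemma 3, the flow accepts this plant for all small gains.

### 7.2 Riccati flow: an unactuated unstable state

Take $A=\operatorname{diag}(1,0)$, $B=e_2$, $Q=I$ and $R=1$. No input affects the unstable first state. Let two agents hold the samples $(1,\pm1)^T$. Then
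$$F_\pm=\begin{bmatrix}1&\pm1\\0&0\end{bmatrix},\qquad P_\pm^\gamma=\begin{bmatrix}a&\pm b\\\pm b&c\end{bmatrix},$$
and the equilibrium equations read
$$b^2=2a+1,\qquad c^2=2b+1,\qquad a+b-bc=2\gamma b .$$
At $\gamma=47/48$, for instance, the flow converges exponentially to the positive definite matrices with $(a,b,c)=(143/2,\,12,\,5)$. As $\gamma\to\infty$, $b\sim4\gamma$ and $a\sim8\gamma^2$. This agrees with Theorem 4, since $J_\pm=\pm\frac12e_1e_2^T$ and, for $W=e_1^T$, $\Sigma=\frac18$.

## 8 Conclusions

We determined what convergence of the diffusively coupled flows implies about an unknown plant under minimum-norm splitting. Without further knowledge of the data and the graph, the Lyapunov flow certifies stability in dimension at most two, and only invertibility and negative trace in higher dimensions. For a nonzero input matrix and almost all data, the Riccati flow certifies exactly that zero is not an uncontrollable eigenvalue. No fixed tolerance on the disagreement $\Delta$ excludes false certificates in either flow. It remains open to characterize the plants accepted by the Lyapunov flow on a prescribed graph, and to treat agents with several samples each.

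## Appendix A: Comparison principle and proof of Lemma 1

The matrices $F_i$ may be arbitrary in this appendix. Suppose $\dot S\le\mathcal R(S)$, $\dot V\ge\mathcal R(V)$ and $S(0)\le V(0)$. The difference $Z=V-S$ satisfies
$$\dot Z_i\ge\mathcal L_{C_i(t)}(Z_i)+\gamma\sum_{j\in\mathcal N_i}Z_j,\qquad C_i=F_i-\tfrac12D(S_i+V_i)-\tfrac\gamma2|\mathcal N_i|I .$$
Variation of constants and Picard iteration express $Z_i(t)$ as a sum of positive semidefinite terms. Hence $S(t)\le V(t)$.

Since $\mathcal R(0)>0$, solutions of (3) with $P(0)\ge0$ remain positive semidefinite. They are dominated by solutions of the linear flow with $D=0$, so they exist for all time. Comparing the solution from zero with its time shifts shows that it is nondecreasing. It is positive definite for $t>0$, because $\dot P_i(0)=Q$.

If statement 2 holds, this solution is bounded by $V$ and therefore converges, with $P^\gamma\le V$. This gives statement 1.

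If statement 1 holds, the limit $P^\gamma>0$ is an equilibrium, and for scalars $c\ge0$,
$$\mathcal R_i(cP^\gamma)=(1-c)(Q+cP_i^\gamma DP_i^\gamma).$$
Choose $\rho>0$ with $Q\ge\rho P_i^\gamma$ for all $i$, and $c_0\ge1$ with $0\le P(0)\le c_0P^\gamma$. Comparison gives
$$(1-e^{-\rho t})P^\gamma\le P(t)\le\big(1+(c_0-1)e^{-\rho t}\big)P^\gamma ,$$
which is statement 3. Statement 3 implies statement 2 with $V=P^\gamma$.

Finally, the same upper bound applies, with large $c_0$, to any constant tuple $S$ with $\mathcal R(S)\ge0$. Letting $t\to\infty$ gives $S\le P^\gamma$. ∎

## Appendix B: Proof of Lemma 4

If $A$ is a scalar matrix, we are in case (a) and take $T=A$, $H=I$. Assume from now on that $A$ is nonscalar.

*Elimination.* We use the inductive step of Sourour [14]. Let $M$ be invertible and nonscalar, and let $v\neq0$ not be an eigenvector. In a basis beginning with $v,(M-I)v$,
$$M=\begin{bmatrix}1&c^T\\d&M'\end{bmatrix},\qquad d\ne0 .$$
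If $M$ has order at least three, the Schur complement $M'-dc^T$ can be made nonscalar. Indeed, suppose it equals $\lambda I$, where necessarily $\lambda\ne0$, and choose $0\ne w\perp d$. The change of basis $\left[\begin{smallmatrix}1&w^T\\0&I\end{smallmatrix}\right]$ keeps the corner entry and turns the Schur complement into $\lambda(I+dw^T)$.

A similarity in the trailing coordinates acts on the Schur complement as a similarity, so the step can be repeated. After $j\le n-1$ steps, $-A$ is similar to $M_1M_2$, where $M_1$ is unit lower triangular with trailing block $I_{n-j}$, and
$$M_2=\begin{bmatrix}U&M_{12}\\0&S\end{bmatrix}.$$
Here $U$ is unit upper triangular of order $j$, and $\det S=\det(-A)$. The block $S$ is nonscalar if $j\le n-2$, and it may be replaced by any similar matrix.

Now $M_1M_2$ is similar to $M_2M_1=(M_2M_1^{-T})(M_1^TM_1)$. Set $T=-M_2M_1^{-T}$ and $H=M_1^TM_1$. Then $-T$ has the same block form as $M_2$, with the same $S$. Taking $j=n-1$ proves (a).

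*Normalizing the last block.* For (b), take $j=n-3$. Then $S$ is a nonscalar $3\times3$ matrix with $\det S<0$. Let $C=S^{-1}$. Choose a basis whose third vector is not an eigenvector of $C$ and whose first vector is its image under $C$. Then $C_{33}=0$, so the leading $2\times2$ block $S_0$ of $S$ is singular. It has rank one, since $S$ is invertible.

A similarity in the first two coordinates, chosen as in the elimination step, gives $S_{11}=1$ and $S_{21}\ne0$. Rescaling the second coordinate then makes $S_0$ nonsymmetric. We still have $C_{33}=0$. The vectors $p_r=Ce_3$ and $p_\ell=C^Te_3$ have zero third entry, and their first two entries span the right and left kernels of $S_0$. As $S_0$ is nonsymmetric of rank one, $p_r$ and $p_\ell$ are linearly independent.

*Choosing the two modes.* The map
$$(v_1,v_2)\mapsto(v_1^TCv_1,\ v_2^TCv_2,\ v_2^TCv_1)$$
vanishes at $(e_3,e_3)$. Its differential there is
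$$(\delta_1,\delta_2)\mapsto\big((p_r+p_\ell)^T\delta_1,\ (p_r+p_\ell)^T\delta_2,\ p_\ell^T\delta_1+p_r^T\delta_2\big),$$
which is onto. Hence there are $v_1,v_2$ arbitrarily close to $e_3$ with $v_k^TCv_k<0$ and $v_2^TCv_1=0$.

The compression of $S$ to the plane $v_k^\perp$ has determinant $\det S\cdot v_k^TCv_k/\|v_k\|^2>0$. This plane contains a vector $u$ close to $e_1$, for which $u^TSu>0$. Complete $u$ to a basis $U_k=[u\ u']$ of the plane with $u'^TSu=0$. Then $U_k^TSU_k$ is triangular with positive diagonal.

Put $H_k=\operatorname{blkdiag}(I_{n-3},U_kU_k^T)$. The matrix $TH_k$ has $n-1$ negative eigenvalues and a simple zero eigenvalue, so it is semistable. Its right and left null vectors are $\operatorname{col}(0,v_k)$ and $[\,0\ \ v_k^TC\,]$. Therefore $(TH_2)^\infty(TH_1)^\infty$ contains the scalar factor $v_2^TCv_1=0$. ∎
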